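# A Graphical Criterion for Gaps and Jumps in Causal Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp causal bounds are reported as an interval and estimated from an empirical table. This presumes that every value between the bounds is attainable, and that the bounds vary continuously with the table. We determine when these presumptions hold if each confounded component has at most two hidden causes, assuming that its outside parents, if any, point into every variable that receives both causes. One graphical condition is necessary and sufficient for each presumption. When it holds, the compatible models form a contractible set, which need not be convex, and all sharp bounds are locally Lipschitz on positive tables. When it fails, some single-world query has a gap in its identified set and a jump in its sharp bound. Failure occurs even on a three-variable diagram with no testable implications.

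## 1 Introduction

A causal diagram and a probability table seldom determine a causal effect. They determine a set of possible values, the identified set. For discrete variables its endpoints are the optima of a polynomial program (Zhang et al., 2022; Duarte et al., 2024), and for some diagrams the program is linear (Balke and Pearl, 1997; Sachs et al., 2023).

Bellot (2026) characterizes linearity when each confounded component has at most two hidden causes. One of the tests there, *covering*, decides whether the compatible response laws always form a polytope. When it fails they can form a non-convex set. That result leaves open whether the non-convexity can be seen in the answer to a causal question. Can the data exclude a value that lies between the sharp bounds? Can an arbitrarily small change in the table move a bound by a fixed amount?

For the diagrams described in the abstract, the two questions have the same answer.

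> *Identified sets have no gaps if and only if sharp bounds have no jumps, and both hold exactly when every component with two hidden causes is layered.*

Layering is checked on pairs of variables and on directed paths of length two. It is strictly weaker than covering. It therefore divides the non-convex problems in two: on one side the bounds describe the whole identified set and can be estimated at the parametric rate, and on the other side both properties can fail.

For a first illustration, let a binary treatment $A$ affect binary outcomes $W$ and $Y$, each confounded with $A$ by its own hidden cause. Take the table

$$
P(A,W,Y):\qquad P(0,0,1)=P(1,1,0)=\tfrac38,\qquad P(0,1,0)=P(1,0,1)=\tfrac18. \tag{1}
$$

The sharp bounds on the average effect of $A$ on $W$ are $0$ and $\frac12$, and no value strictly between them is possible. After the edge $W\to Y$ is added, the criterion shows that no query has a gap on any positive table.

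## 2 Background

A diagram $\mathcal G$ is a directed acyclic graph together with latent hyperedges. Each hyperedge carries one hidden cause, and the hidden causes are independent, with unrestricted domains. Each observed variable has a finite domain and is a function of its parents, its hidden causes and private noise. A hyperedge contained in another is discarded. The *c-components* are the classes of variables connected through hyperedges.

### 2.1 Discrete causal models

The *response type* $\rho_V$ is the random map from the parent values of $V$ to the value of $V$. A model gives a joint law $q_C$ to the response types of each component $C$, and different components are independent. If $C$ has at most one hyperedge, every law is realizable.

Suppose $C$ has two hyperedges. Write $I$ for the *shared* variables, which lie on both. Write $L$ and $R$ for the two *sides*, which consist of the variables *private* to one hyperedge. Then $q_C$ is realizable exactly when

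$$\rho_L\perp\rho_R \tag{2}$$

(Bellot, 2026, Lemma 2). In particular, the realizable laws form a compact set.

Let $Z$ be the set of parents of $C$ outside $C$. A law $q$ induces the kernel

$$\kappa_q(v\mid z)=q\big(\rho_V(\mathrm{pa}_V)=v_V\text{ for all }V\in C\big),$$

which is linear in $q$. The observed table is the product of these kernels over the components.

### 2.2 The identified set

**Definition 1 (Fiber).** The *fiber* $\mathcal F(P)$ is the set of realizable tuples $(q_C)_C$ that reproduce $P$. The table is *compatible* if its fiber is nonempty.

For a positive compatible table, the kernel of $C$ is identified as $P_C=\prod_{V_k\in C}P(v_k\mid v_{<k})$ (Tian and Pearl, 2002). Hence

$$\mathcal F(P)=\prod_C\mathcal F_C(P_C),\qquad \mathcal F_C(\kappa)=\{q\text{ realizable}:\kappa_q=\kappa\}. \tag{3}$$

**Definition 2 (Identified set).** A *query* is a linear combination of probabilities of counterfactual events, possibly divided by an observational probability. Its *identified set* is the set of its values on $\mathcal F(P)$. Its *sharp bounds* are the minimum and maximum of that set.

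Apart from the denominator, a query is a polynomial in the laws $q_C$. It is *single-world* if each of its events concerns one intervention, where the natural values of the intervened variables may be read (Richardson and Robins, 2013). Average effects and effects on the treated are single-world.

## 3 Necessary and sufficient conditions for intervals and continuity

### 3.1 Layered components

**Definition 3 (Informed component).** A component with two hyperedges is *informed* if every outside parent is a parent of every shared variable.

This holds automatically when there is no outside parent. It also allows instruments and baseline covariates that point into the shared variables.

**Definition 4 (Layering).** A private variable is *active* if a directed path within $C$ leads to it from a shared variable. Otherwise it is *passive*. The component is *layered* if the following hold.

- **(a)** Every active variable of $L$ is joined by a directed edge, in one direction or the other, to every active variable of $R$.
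- **(b)** Suppose $A\to W\to Y$, with $A$ shared and $W,Y$ on opposite sides. Then the parents of $Y$ include $A$, every passive variable on the side of $W$, and every outside parent of $C$.

**Example 1.** A component is covered in the sense of Bellot (2026) when one side consists of roots. That side has no active variable, so (a) and (b) are vacuous and the component is layered. ∎

**Example 2.** Take $W\leftrightarrow A\leftrightarrow Y$ with no other variables. Up to exchanging $W$ and $Y$, exactly two directed graphs fail to be layered. The graph $W\leftarrow A\to Y$ violates (a), and $A\to W\to Y$ violates (b). Their union is layered. It is not covered, so it has non-convex fibers (Bellot, 2026, Lemma 8). ∎

### 3.2 The criterion

**Theorem 1.** *Suppose every c-component of $\mathcal G$ has at most two hyperedges, and those with two are informed. The following are equivalent, where statements 2–5 range over all finite domains and all positive compatible tables.*

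1. *Every component with two hyperedges is layered.*
2. *Every fiber is contractible.*
3. *The identified set of every query is an interval.*
4. *The sharp bounds of every query are continuous in the table.*
5. *For every query and every $\delta>0$, the sharp bounds are Lipschitz on the tables with all entries at least $\delta$.*

*If statement 1 fails, then one single-world query violates both 3 and 4, with no variable taking more than seven values.*

The proof is in Appendix A. For sufficiency, a layered component is taken apart one block at a time. Each step is a deformation retraction, and the last leaves a product of two polytopes. For necessity, every unlayered component contains one of three obstructions. For each obstruction we construct a table whose fiber has an isolated piece, and a perturbation of the table that removes that piece.

### 3.3 Estimation

**Corollary 1.** *In the setting of Theorem 1, suppose $n$ independent observations are drawn from a positive compatible table.*

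1. *If statement 1 holds, evaluate the sharp bounds at a compatible table nearest to the empirical one. The error is $O_p(n^{-1/2})$ for every query.*
2. *If it fails, there are domains, a single-world query with sharp upper bound $u$, a positive table $P^\circ$ and $\gamma>0$ such that, for every $n$ and every estimator $\hat u$,*
$$\sup_P\ \Pr\nolimits_P\big(|\hat u-u(P)|\ge\gamma\big)\ge\tfrac12 .$$
*The supremum may be restricted to the compatible tables in any neighbourhood of $P^\circ$.*

## 4 Worked examples

### 4.1 Zero inside the gap

Table (1) is analysed in Lemma 6. It has two models, with effects $0$ and $\frac12$. The gap does not depend on the empty cells.

In both models, flip each of the four potential outcomes independently with probability $\varepsilon$, leaving $A$ unchanged. The two models then share a positive table and have effects $0$ and $\frac12-\varepsilon$. Every combination of $A$ and the potential outcomes now has positive probability. Changing only the mechanism of $A$ can therefore move mass between any cell with $A=0$ and any cell with $A=1$. So both effects are attainable on an open set of tables. By compactness, for tables close enough to (1), every attainable effect is close to $0$ or to $\frac12$.

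Now add an unconfounded outcome $O$ with parents $A,W$ and

$$P(O=1\mid a,w)=\tfrac14+\tfrac w2-\tfrac a8 .$$

The effect of $A$ on $O$ is half the effect on $W$, less $\frac18$. It is close to $-\frac18$ or close to $\frac18$, and both cases occur. The sharp bounds contain zero, although the table refutes a zero effect.

### 4.2 A diagram with no testable implications

Bellot (2026, Example 12) uses $X\to Y\to D$, with $X\leftrightarrow Y$ and $X\leftrightarrow D$, to show that a descendant can tighten a bound. Every table is compatible with this diagram (ibid., Lemma 6). It violates (b).

Lemma 7 gives a table on which a weighted sum of the probabilities $P(Y_x=y)$ has an isolated extreme value. By Lemma 9, its sharp bound is discontinuous in the interior of the probability simplex. Adding $X\to D$ makes the diagram layered. The two diagrams admit the same tables and neither is covered, yet only the first has gaps and jumps.

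### 4.3 Two treatments and an instrument

Let $A_1,W,A_2,Y$ occur in that order, with all forward edges and with hyperedges $\{A_1,A_2,W\}$ and $\{A_1,A_2,Y\}$. Both treatments respond to two independent hidden causes, one for each outcome. The component is layered and not covered.

Deleting $W\to Y$ breaks (a), and deleting $A_1\to Y$ breaks (b). Adding an instrument that points only into $A_1$ and $A_2$ also breaks (b). Thus a valid instrument can open a gap.

## 5 Conclusion

For informed components with two hidden causes, layering decides both whether sharp bounds describe the whole identified set and whether they are stable under perturbation of the table. Convexity is not needed for either property.

The equivalence is not proved for components in which a shared variable misses an outside parent, or for components with three or more hyperedges. Appendix B gives partial results there. The theorem also quantifies over domains and queries, so a particular query on an unlayered diagram may still be well behaved.

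## Appendix A. Proofs

We use two classical results.

**Hoffman's bound** (Hoffman, 1952). For each matrix $H$ there is a constant $c$ with the following property. If $S=\{x\ge0:Hx=b\}$ is nonempty, then every $x\ge0$ lies within $c\|Hx-b\|$ of $S$.

**Rédei–Megyesi theorem** (Rédei, 1970; see Lovász and Schrijver, 1981). For an odd prime $p$, the lines joining pairs of points of a non-collinear $p$-element subset of $\mathbb F_p^2$ have at least $(p+3)/2$ distinct directions.

### A.1 Sufficiency

Call a set-valued map $\kappa\mapsto\mathcal X(\kappa)$ *regular* if it has two properties:

- its nonempty values at positive kernels are contractible;
- for each $\delta>0$, it is Lipschitz in Hausdorff distance on the kernels $\kappa\ge\delta$ at which it is nonempty.

For a component with at most one hyperedge, $\mathcal F_C$ is regular by convexity and Hoffman's bound.

Now let $C$ be informed, with two hyperedges. Let $\mathcal B(\kappa)$ be the set of pairs $(\mu,\nu)$ that arise as the laws of $\rho_L$ and $\rho_R$ under some $q\in\mathcal F_C(\kappa)$.

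**Lemma 1 (Two margins).**

1. *$(\mu,\nu)\in\mathcal B(\kappa)$ if and only if, for every $z$, there is a random vector $a_z$ of shared values, jointly distributed with $(\rho_L,\rho_R)\sim\mu\otimes\nu$, such that $a_z$ and the private values computed from $(\rho_L,\rho_R,a_z,z)$ have joint law $\kappa(\cdot\mid z)$.*
2. *For fixed $\mu$, the set $\{(\nu,\kappa):(\mu,\nu)\in\mathcal B(\kappa)\}$ is convex.*
3. *If $\mathcal B$ is regular, so is $\mathcal F_C$.*

*Proof.* (1) Given $q$, let $a_z$ be the values that the shared variables take at $z$. Conversely, couple the vectors $a_z$ independently given $(\rho_L,\rho_R)$. Give each shared $V$ the response that reads only $z$ and returns $(a_z)_V$. This is allowed because $C$ is informed, and the resulting law satisfies (2).

(2) A mixture of two laws that satisfy (2) with the same $\mu$ again satisfies (2).

(3) The laws $q$ above $(\mu,\nu)$ are the nonnegative solutions of a linear system with a fixed matrix and right-hand side $(\mu\otimes\nu,\kappa)$. By Hoffman's bound this polytope, where nonempty, is Lipschitz in $(\mu,\nu,\kappa)$. That transfers the Lipschitz property. It also shows that the point $\sigma(\mu,\nu)$ of least Euclidean norm in the polytope is continuous. The segments from $q$ to $\sigma(\mu,\nu)$ retract $\mathcal F_C(\kappa)$ onto a homeomorphic copy of $\mathcal B(\kappa)$. ∎

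By part 1, deleting the edges from $C$ into $I$ does not change $\mathcal B$. It changes neither activity nor layering. We delete those edges for the rest of this subsection. We also allow a side to be empty, since sides shrink in the induction.

**Lemma 2 (A passive side).** *If one side has no active variable, then $\mathcal B$ is regular.*

*Proof.* Let that side be $L$, and let $\kappa$ be positive. The set $\Pi$ of passive variables contains $L$, and its parents lie in $\Pi\cup Z$. For a configuration $x=(v_\Pi,z)$, put

$$E_x=\{\rho_L:\rho_V(\mathrm{pa}_V)=v_V\text{ for all }V\in L\}.$$

*Constraints on $\mu$.* Let $(\mu,\nu)\in\mathcal B(\kappa)$, and order $\Pi$ topologically. By (2), the probability of a configuration of an initial segment of $\Pi$ is a $\mu$-probability times a $\nu$-probability. The conditional probability of a variable of $L$ is therefore a ratio of successive $\mu$-probabilities. These ratios telescope to

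$$\mu(E_x)=h(x):=\prod_{V\in L}\kappa(v_V\mid\text{earlier passive values},z). \tag{4}$$

*Constraints on $\nu$.* Put $\omega(a,\rho_R\mid x)=\Pr(a_z=a,\ \rho_R\mid\rho_L\in E_x)$. Say that $\rho_R$ *fits* $(v,z)$ if $\rho_V(\mathrm{pa}_V)=v_V$ for all $V\in R$. Then

$$\sum_a\omega(a,\rho_R\mid x)=\nu(\rho_R),\qquad \sum_{\rho_R\text{ fits }(v,z)}\omega(v_I,\rho_R\mid x)=\frac{\kappa(v\mid z)}{h(x)}. \tag{5}$$

*Converse.* Let $\mu$ satisfy (4), and let $\nu$ and $\omega\ge0$ satisfy (5). Given $(\rho_L,\rho_R,z)$, compute the passive configuration $x$ and draw $a_z$ from $\omega(\cdot,\rho_R\mid x)/\nu(\rho_R)$. The probability of $v$ is then $\mu(E_x)$ times the second sum in (5), which equals $\kappa(v\mid z)$.

So $\mathcal B(\kappa)$ is the product of the polytope (4) and the projection of the polytope (5). Both systems have fixed matrices, and their right-hand sides are Lipschitz on $\kappa\ge\delta$. Hoffman's bound completes the proof. ∎

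**Lemma 3 (Removing a block).** *Let $B\subseteq I\cup R$ have no children in $C\setminus B$. Suppose every variable of $B\cap R$ has all of $L$, $I\setminus B$ and $Z$ as parents. Let $\mathcal B'$ be the map $\mathcal B$ for $C'=C\setminus B$. If $\mathcal B'$ is regular, so is $\mathcal B$.*

*Proof.* Write $\kappa'$ for the margin of $\kappa$ on $C'$, and $\nu'$ for the margin of $\nu$ on $R\setminus B$. Since $B$ has no children in $C'$, $(\mu,\nu)\in\mathcal B(\kappa)$ implies $(\mu,\nu')\in\mathcal B'(\kappa')$.

*Extension.* Let $\kappa$ be any kernel, and let $(\mu,\nu')\in\mathcal B'(\kappa')$. Independently of everything else, draw an array $G$ with entries $G(v',z)\sim\kappa(v_B\mid v',z)$, using any law where this conditional is undefined. Store $G$ on the hidden cause of $I\cup R$.

Every variable of $B$ can determine $(v',z)$. A shared one reads $z$ and receives both hidden causes. A private one reads $L$, $I\setminus B$ and $z$, and then computes $R\setminus B$ from its response types. Let each variable of $B$ return its coordinate of $G(v',z)$.

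This realizes $\kappa$. The new $\rho_R$ is a function of $(\rho_{R\setminus B},G)$, so its law $e_\kappa\nu'$ is linear in $\nu'$ and has margin $\nu'$. Thus $(\mu,e_\kappa\nu')\in\mathcal B(\kappa)$.

*Contractibility.* By Lemma 1(2), the segment from $(\mu,\nu)$ to $(\mu,e_\kappa\nu')$ stays in $\mathcal B(\kappa)$. These segments retract $\mathcal B(\kappa)$ onto a copy of $\mathcal B'(\kappa')$.

*Lipschitz bound.* Let $\kappa,\tilde\kappa\ge\delta$ be realizable, with $\eta=\|\kappa-\tilde\kappa\|>0$. Constants below depend only on $\delta$, the diagram and the domains. Take $q\in\mathcal F_C(\kappa)$ with margins $(\mu,\nu)$.

Choose $(\tilde\mu,\tilde\nu')\in\mathcal B'(\tilde\kappa')$ within $O(\eta)$ of $(\mu,\nu')$. Extend $\tilde\nu'$ to a law $\nu_1$ by the conditional law of $\rho_{R\cap B}$ given $\rho_{R\setminus B}$ under $\nu$, chosen arbitrarily where undefined. Then $\|\nu_1-\nu\|=O(\eta)$.

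Consider the linear system which says that $q_1\ge0$ has private margin $\tilde\mu\otimes\nu_1$ and that $(\kappa_{q_1})'=\tilde\kappa'$. It is solvable: use the vectors $a_z$ for $C'$, and make the shared variables of $B$ constant. Its matrix is fixed, and $q$ has residual $O(\eta)$. By Hoffman's bound it has a solution $q_1$ within $O(\eta)$ of $q$. The kernel $\kappa_1=\kappa_{q_1}$ satisfies

$$(\tilde\mu,\nu_1)\in\mathcal B(\kappa_1),\qquad\kappa_1'=\tilde\kappa',\qquad\|\kappa_1-\tilde\kappa\|=O(\eta).$$

Since $\tilde\kappa\ge\delta$, some $t\in(0,1)$ with $t=O(\eta)$ has $(1-t)\kappa_1\le\tilde\kappa$. Then $\kappa_2=(\tilde\kappa-(1-t)\kappa_1)/t$ is a kernel with margin $\tilde\kappa'$. By the extension step and Lemma 1(2),

$$\big(\tilde\mu,\ (1-t)\nu_1+t\,e_{\kappa_2}\tilde\nu'\big)\in\mathcal B(\tilde\kappa).$$

This pair is within $O(\eta)$ of $(\mu,\nu)$. ∎

**Lemma 4.** *If $C$ is layered, then $\mathcal B$ is regular.*

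*Proof.* We use induction on the number of active variables. By Lemma 2 we may assume that both sides have one. Suppose the last active variable in a topological order lies in $R$.

Let $B_R$ consist of the active variables of $R$ that have every active variable of $L$ as a parent. It is nonempty by (a). Let $B_I$ consist of the shared variables with no child in $L$, and put $B=B_R\cup B_I$.

*Some shared variable has a child in $L$.* Suppose not. Then a path from $I$ to an active $W\in L$ starts with $A\to Y$ for some $Y\in R$. By (a) and acyclicity, $Y\to W$. By (b), $A\to W$, a contradiction.

*Parents of $B_R$.* Let $Y\in B_R$. Each $A\in I\setminus B_I$ lies on a path $A\to W\to Y$ with $W\in L$, and at least one such $A$ exists. By (b), the parents of $Y$ include $I\setminus B_I$, the passive variables of $L$, and $Z$. They include the active variables of $L$ by definition.

*Children of $B$.* A child of $B$ in $C$ is active. An active variable of $L$ has no parent in $B_I$ by definition, and none in $B_R$ by acyclicity. An active $Y\in R\setminus B_R$ has a child $W\in L$, by (a). A parent of $Y$ in $B_R$ would close a cycle through $W$. A parent of $Y$ in $B_I$ would be a parent of $W$, by (b). So $B$ has no children in $C\setminus B$.

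Removing $B$ therefore leaves the activity of the other variables unchanged. The remainder is layered and has fewer active variables, and Lemma 3 applies. ∎

### A.2 Three obstructions

Up to exchanging the sides, the obstructions are as follows. In each, $A\in I$, $W\in L$ and $Y\in R$.

- **Fork.** There is no directed edge between $W$ and $Y$. A directed path runs from $A$ to $W$ with its later vertices in $L$. Another runs from a shared $A'$, possibly equal to $A$, to $Y$ with its later vertices in $R$.
- **Chain.** A directed path runs from $A$ to $W$ with its later vertices in $L$, and $W$ is the only parent of $Y$ on that path.
- **Probe.** $A\to W\to Y$ and $A\to Y$. Some variable $T$ that is not a parent of $Y$ is either a passive variable of $L$ or a parent of $A$ outside $C$.

**Lemma 5.** *An informed component that is not layered contains an obstruction.*

*Proof.* Suppose it contains no chain. A shortest path from $I$ to an active variable has no chords and contains no further shared variable. It cannot change sides, since its initial segment up to the first change would be a chain. A failure of (a) therefore gives a fork. In a failure of (b), the edge $A\to Y$ is present because there is no chain. The missing parent of $Y$ then gives a probe. ∎

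Each obstruction reduces to a smaller model. A *selection model* is a joint law of $(T,m,r,A)$, where $m$ and $r$ are random functions on finite sets and

$$(T,m)\perp r .$$

Its table is the law of $(T,A,W,Y)$, with $W=m(A)$ and $Y=r(A,W)$. For the fork, $T$ is absent and $r$ depends only on $a$. For the chain, $T$ is absent and $r$ depends only on $w$. In these two cases $\mu$ and $\nu$ denote the laws of $m$ and $r$. The selection models of each kind form a compact set.

A *witness* consists of a linear functional $Q$, a number $\tau$, a model $M^*$, and a continuous path of models $M_s$ with tables $P_s$, defined for small $s\ge0$, such that:

- **(W1)** $M^*$ has table $P_0$, $Q(M_0)<\tau<Q(M^*)$, and no model of $P_0$ has $Q=\tau$.
- **(W2)** For all small $s>0$, every model of $P_s$ has $Q<\tau$.

We repeatedly use one consequence of independence. Every value of $(T,m)$ with positive probability occurs together with every value of $r$ with positive probability. For each such pair, some value of $A$ must produce a cell of positive probability.

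**Lemma 6 (Fork).** *The fork has a witness with binary variables.*

*Proof.* Write $m$ and $r$ as strings $m(0)m(1)$ and $r(0)r(1)$. Let $P_0$ be table (1), and put

$$Q=\Pr(m(1)=1)-\Pr(m(0)=1),\qquad\tau=\tfrac14 .$$

*Models of $P_0$.* Since $W\ne Y$, the supports of $\mu$ and $\nu$ are disjoint. Each support takes both values in each coordinate. So one is $\{00,11\}$ and the other is $\{01,10\}$, and $A$ is the unique coordinate in which $m$ and $r$ differ. The table then fixes the weights, and there are exactly two models:

$$M_0:\quad\mu(00)=\mu(11)=\tfrac12,\qquad\nu(01)=\tfrac14,\quad\nu(10)=\tfrac34;$$

$$M^*:\quad\mu(01)=\tfrac34,\quad\mu(10)=\tfrac14,\qquad\nu(00)=\nu(11)=\tfrac12 .$$

They have $Q=0$ and $Q=\frac12$. This proves (W1).

*The path.* Obtain $M_s$ from $M_0$ by choosing $A=0$ on a part of mass $s$ of the event $(m,r)=(00,01)$. Then $P_s(0,0,0)=s$ and $P_s(1,0,1)=\frac18-s$, and the other cells are unchanged.

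Suppose a model of $P_s$ has $x=\mu(10)>0$ and $y=\nu(11)>0$. The pairs $(11,11)$ and $(10,10)$ produce only empty cells, so $\mu(11)=\nu(10)=0$. Hence $\Pr(m(0)=1)=x$ and $\Pr(r(0)=1)=y$, which gives

$$\tfrac38\le(1-x)y,\qquad\tfrac18\le x(1-y).$$

With $k=xy$, these imply $k\ge(k+\frac38)(k+\frac18)$, that is, $\frac18\le k\le\frac38$. The pair $(10,11)$ must produce the cell $(1,0,1)$, so $k\le\frac18-s$. Therefore $s=0$.

If (W2) failed, models of $P_s$ with $Q\ge\tau$ would converge to $M^*$ along some sequence $s\downarrow0$. They would eventually have $x,y>0$, a contradiction. ∎

**Lemma 7 (Chain).** *The chain has a witness with seven-valued variables, in which $Q$ is a linear combination of the probabilities $\Pr(m(a)=w)$.*

*Proof.* All variables take values in $\mathbb F_7$, and all tables below have $Y=A$. Identify $m$ and $r$ with the seven-point sets $\{(a,m(a))\}$ and $\{(r(w),w)\}$ in the $(a,w)$-plane. The observed point $(A,W)$ lies on both. So every set in the support of $\mu$ meets every set in the support of $\nu$.

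Let $\mathcal L$ be the lines $w=\theta a+u$ with slope $\theta\in\{0,1,2,4\}$. Let $\mathcal R$ be the lines with slope $3$, $5$ or $6$, together with the vertical lines. Lines of $\mathcal L$ are possible values of $m$, and lines of $\mathcal R$ are possible values of $r$. Call $w=\theta a+\theta^2$ the *tangent* of slope $\theta$. A point lies on at most two tangents.

*Step 1: rigidity.* We claim:

- if $m$ meets all non-tangent lines of slopes $3,5,6$, then $m\in\mathcal L$;
- if $r$ meets all non-tangent lines of slopes $1,2,4$, then $r\in\mathcal R$.

Let $\Gamma$ be the set in question, and put $e(\theta)=\sum_\Gamma(w-\theta a)$. For each of the three given slopes, the values of $w-\theta a$ on $\Gamma$ are the six elements other than $\theta^2$, and one more. The elements of $\mathbb F_7$ sum to zero, so the extra value is $\theta^2+e(\theta)$. Their squares also sum to zero, so the polynomial

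$$\Delta(\theta)=2\theta^2e(\theta)+e(\theta)^2-\sum_\Gamma(w-\theta a)^2$$

vanishes at the three slopes.

If $\Gamma=m$, then $\sum a=\sum a^2=0$. So $\Delta$ has degree at most two, and its $\theta^2$ coefficient $2\sum w$ must vanish. If $\Gamma=r$, then $\sum w=\sum w^2=0$. So $\Delta$ has degree at most three and the fourth root $0$, and its $\theta^3$ coefficient $-2\sum a$ must vanish.

In both cases $e\equiv0$, so $\Gamma$ meets every line of the three slopes exactly once. In addition, $m$ meets every vertical line once and $r$ meets every horizontal line once. Thus $\Gamma$ determines only directions among the remaining four. By the Rédei–Megyesi theorem it is a line in one of those directions. This proves the claim.

*Step 2: measures on lines.* For a signed measure $\alpha$ on sets, let $\hat\alpha(p)$ be the total weight of the sets containing the point $p$. A line of $\mathcal L$ meets a line of $\mathcal R$ exactly once. So for $\alpha$ on $\mathcal L$ and $\beta$ on $\mathcal R$,

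$$\sum_p\hat\alpha(p)\hat\beta(p)=\alpha(\mathcal L)\,\beta(\mathcal R). \tag{6}$$

Also, a signed measure $\alpha$ on lines with $\hat\alpha=0$ is constant on each parallel class. Indeed, summing $\hat\alpha$ along a line $\ell$ gives $7\alpha(\ell)$ plus the total weight of the other classes.

*Step 3: the models.* Let $\mu^*$ be supported on the 24 non-tangent lines of $\mathcal L$. Let $\nu^*$ be supported on the 18 non-tangent lines of slopes $3,5,6$. In each law, take the weights proportional to distinct powers of $7$. Both $\hat\mu^*$ and $\hat\nu^*$ are positive everywhere. The model $M^*$ selects the intersection point of the two lines.

Let $\mu_s$ be the signed measure obtained from $\mu^*$ by giving weight $-s$ to the tangent $w=0$ and adding $s$ to the line $w=1$. Put

$$P_s(p)=\hat\mu_s(p)\,\hat\nu^*(p).$$

By (6), this is a positive law on the plane for small $s$, and $M^*$ has table $P_0$. In $M_s$, let $m$ be a constant function whose value $W$ has law $P_s(w)$. Let $r$ have independent coordinates $r(w)\sim P_s(a\mid w)$, and set $A=r(W)$.

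We record one consequence of Step 2.

> $(\ast)$ If a probability law $\mu$ on $\mathcal L$ has $\hat\mu=\hat\mu_s$, then $s=0$ and $\mu=\mu^*$. If a probability law $\nu$ on $\mathcal R$ has $\hat\nu=\hat\nu^*$, then $\nu=\nu^*$.

To see this, note that $\mu-\mu_s$ is constant on each class. Evaluating at the tangents shows that the constants are nonnegative, and that the horizontal one is at least $s$. They sum to zero, so all vanish. The same argument applies to $\nu$, because each class of $\mathcal R$ contains a line of $\nu^*$-weight zero.

*Step 4: the query.* Put

$$Q=-\sum_p\frac{\hat\nu^*(p)}{\hat\mu^*(p)}\,\hat\mu(p),\qquad\text{where }\hat\mu(a,w)=\Pr(m(a)=w).$$

In any model of $P_0$, independence gives $\hat\mu\hat\nu\ge P_0=\hat\mu^*\hat\nu^*$. The inequality of arithmetic and geometric means then gives

$$\frac{\hat\nu^*}{\hat\mu^*}\,\hat\mu+\hat\nu\ \ge\ 2\hat\nu^* .$$

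Both $\hat\nu$ and $\hat\nu^*$ sum to $7$. Hence $Q\le-7$, with equality exactly when $\hat\mu=\hat\mu^*$ and $\hat\nu=\hat\nu^*$.

Suppose equality holds. Then $\mathbb E|m\cap r|=\sum_p\hat\mu\hat\nu=1$, so every pair in the supports meets exactly once. Each $r$ in the support therefore has $\sum_{p\in r}\hat\mu^*(p)=1$, that is,

$$\sum_\ell\mu^*(\ell)\,\big(|\ell\cap r|-1\big)=0 .$$

The integers in parentheses lie between $-1$ and $6$. If some were nonzero, the one attached to the smallest power of $7$ would be divisible by $7$, which is impossible. So $r$ meets every line in the support of $\mu^*$, and $r\in\mathcal R$ by Step 1. In the same way every $m$ in the support lies in $\mathcal L$. By $(\ast)$, the value $Q=-7$ is attained only at $(\mu^*,\nu^*)$.

*Step 5: isolation.* Consider a model of $P_s$, with $s\ge0$ small, whose margins are so close to $(\mu^*,\nu^*)$ that their supports contain those of $\mu^*$ and $\nu^*$. By Step 1, $\mu$ is carried by $\mathcal L$ and $\nu$ by $\mathcal R$. The selected point is then forced, so

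$$\hat\mu\hat\nu=P_s=\hat\mu_s\hat\nu^*>0 .$$

Consequently $(\hat\mu-\hat\mu_s)(\hat\nu-\hat\nu^*)\le0$ at each point, with equality only if both factors vanish. By (6) these products sum to zero. So $\hat\mu=\hat\mu_s$, and $(\ast)$ gives $s=0$ and $Q=-7$.

By Step 4 and compactness, $-7$ is thus an isolated maximum of the values of $Q$ on $P_0$. Choose $\tau<-7$ such that no value lies in $[\tau,-7)$. The model $M_0$ has $\mu\ne\mu^*$, so (W1) holds. If (W2) failed, the margins of some models of $P_s$, with $s\downarrow0$, would converge to $(\mu^*,\nu^*)$. We have just excluded this. ∎

**Lemma 8 (Probe).** *The probe has a witness with $T\in\{1,2\}\times\{0,1\}$, $A\in\{0,1,2\}$, and $W,Y$ binary.*

*Proof.* *The models.* Fix a bit $\xi$. Draw independently a uniform $T$, a fair bit $c$, and a bit $w_0$ with mean $\frac12+s$. Put

$$m=(w_0,\ w_0\oplus\xi,\ 0),\qquad r(0,w)=w\oplus c,\quad r(1,w)=w\oplus c\oplus\xi,\quad r(2,w)=c .$$

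If $T=(1,b)$, choose $A=0$ when $w_0\oplus c=b$, and $A=1$ otherwise. If $T=(2,b)$, choose $A=0$ when $c=b$, and $A=2$ otherwise. The cells of positive probability are the following, with $w$ arbitrary.

| $T$ | cells $(a,w,y)$ |
|---|---|
| $(1,b)$ | $(0,w,b)$ and $(1,w,1-b)$ |
| $(2,b)$ | $(0,w,w\oplus b)$ and $(2,0,1-b)$ |

Let $M_s$ have $\xi=0$, and let $M^*$ have $\xi=1$ and $s=0$. Since $A$ is independent of $(T,w_0)$ apart from the choice between the labels $1$ and $2$, the models $M^*$ and $M_0$ have the same table. Put

$$Q=\Pr\big(T=(2,0),\ A=0,\ r(1,m(1))\ne m(1)\big),\qquad\tau=\tfrac1{16}.$$

Then $Q(M_0)=0$ and $Q(M^*)=\frac18$.

*The response at $a=0$.* Take any model of $P_s$, with $0\le s<\frac12$. For $r$ in the support, define $c=r(2,0)$. The table shows that every value of $(T,m(0))$ has positive probability. Pair $r$ with $T=(2,c)$ and $m(0)=w$. The choices $A=1$ and $A=2$ produce empty cells, so $r(0,w)=w\oplus c$. Given $T=(2,0)$, we now have $A=0$ exactly when $c=0$. Hence $c$ is a fair bit.

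*The response at $a=1$.* Pair $r$ with $T=(1,b)$ and $m(0)=b\oplus c\oplus1$. Only $A=1$ can produce a nonempty cell, so $r(1,m(1))=1-b$. This holds for both $b$. Therefore $r(1,w)=w\oplus c\oplus\eta$ for a bit $\eta$, and every such $m$ has $m(1)=m(0)\oplus\eta$.

It follows that $\eta$ depends only on $c$; write it as $\eta_c$. If $\eta_0\ne\eta_1$, then $m(1)$ is constant given $T=(1,b)$, contrary to the table. So $\eta$ is constant and $Q=\eta/8$. This proves (W1).

*The path.* Given $T=(1,b)$, both $A=0$ and $A=1$ give $Y=m(0)\oplus c$. So $A=0$ exactly when $c=m(0)\oplus b$, an event independent of $m$. The conditional laws of $W$ at $A=0$ and at $A=1$ are thus those of $m(0)$ and $m(0)\oplus\eta$. Under $P_s$ both have mean $\frac12+s$. For $s>0$ this forces $\eta=0$, which proves (W2). ∎

### A.3 Positive tables on the whole diagram

**Lemma 9.** *Suppose $\mathcal G$ contains an obstruction. There are a single-world query, numbers $\tau$ and $\gamma>0$, and a continuous path of positive compatible tables such that:*

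1. *no identified set along the path meets $[\tau-\gamma,\tau+\gamma]$;*
2. *the first identified set has points on both sides of that interval;*
3. *the last identified set lies below it.*

*Proof.* Call the variables on the paths of the obstruction, other than $A,W,Y$, *copies*, and give them the domain of $A$. Call the variables outside the obstruction *idle*, and make them binary. Let $\bar P_s$ be the table in which $(T,A,W,Y)$ has the law $P_s$ of the witness, every copy equals $A$, and every idle variable equals $0$.

*From the diagram to a selection model.* Take any model of $\bar P_s$. Define $m(a)$ by evaluating $\rho_W$ with $A$ and its copies at $a$, the idle variables at $0$, and $T$ at its factual value. Define $r(a,w)$ from $\rho_Y$ in the same way.

The variable $Y$ is not a parent of $W$, and $T$ is not a parent of $Y$. The missing edges of the fork and the chain give $r$ the required form. All parents of $T$ are idle, so $T=\rho_T(0)$ almost surely. Since $(\rho_T,\rho_W)\perp\rho_Y$, we obtain a selection model of $P_s$.

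Its value $Q$ is the value of a single-world query $\bar Q$. For the fork and the chain, $\Pr(m(a)=w)$ is an interventional probability. For the probe, set the idle variables to $0$, $T$ to $(2,0)$ and $A$ to $1$. The event is that the natural values of $T$ and $A$ are $(2,0)$ and $0$, and that $W\ne Y$.

Thus $\bar Q\ne\tau$ on $\mathcal F(\bar P_0)$, and $\bar Q<\tau$ on $\mathcal F(\bar P_s)$ for small $s>0$.

*From the witness to the diagram.* To realize $M_s$ or $M^*$, store $m$ on the hidden cause of $L$ and $r$ on that of $R$. In the probe, draw $T$ independently; $A$ receives it through an edge or through their common hidden cause. The variables $A$ and $A'$ compute the selection. The copies pass it along the paths, and all other edges are ignored.

Now add independent noise terms, each equal to $0$ with probability $1-\varepsilon$ and otherwise uniform on the relevant domain, viewed as a cyclic group.

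- Each idle variable equals its noise.
- Each copy equals $A$ plus its noise. The noise is stored on the hidden cause of the side containing the path, and the next variable on the path subtracts it.
- Noise is added to $Y$. In the fork it is also added to $W$.
- In the probe, noise is added to $m(2)$, which neither the selection nor $Y$ uses. The selection reads $T$ minus a noise term in place of $T$.

The resulting table $\bar P_{s,\varepsilon}$ is obtained from $P_s$ by a fixed channel. So the noisy versions of $M_0$ and $M^*$ still have the same table. The table is positive: in the fork $A$ has full support, in the other two cases $(A,W)$ has full support, and every remaining variable carries its own noise.

*Compactness.* There are $\gamma>0$ and an open neighbourhood $\mathcal N$ of $\bar P_0$ on which no identified set meets $[\tau-\gamma,\tau+\gamma]$. Fix $s_1>0$ so small that $\bar P_s\in\mathcal N$ for $s\le s_1$ and $\bar Q<\tau$ on $\mathcal F(\bar P_{s_1})$.

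For small $\varepsilon$, the path $(\bar P_{s,\varepsilon})_{0\le s\le s_1}$ lies in $\mathcal N$. The noisy versions of $M_0$ and $M^*$ have values on opposite sides of $\tau$, by continuity. Finally $\bar Q<\tau$ on $\mathcal F(\bar P_{s_1,\varepsilon})$, again by compactness. ∎

### A.4 The theorem and its corollary

*Proof of Theorem 1.* Assume statement 1. By Lemmas 1 and 4, every $\mathcal F_C$ is regular. On tables $P\ge\delta$, each $P_C$ is at least $\delta$ and is Lipschitz in $P$. By (3), $\mathcal F(P)$ is contractible and Lipschitz in Hausdorff distance. A query is a Lipschitz function of the response laws and of such a table. This gives statements 2 and 5, which imply 3 and 4 respectively.

If statement 1 fails, Lemmas 5 and 9 apply. The first identified set of Lemma 9 is not an interval. Along the path, the upper bound passes from above $\tau+\gamma$ to below $\tau-\gamma$ without taking a value between them, so it is discontinuous. Thus 3 and 4 fail, and with them 2 and 5. ∎

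*Proof of Corollary 1.* A nearest compatible table is at most twice as far from $P$ as the empirical table is. Part 1 follows from statement 5.

For part 2, the path of Lemma 9 is connected. So it contains a table $P^\circ$ that is a limit of tables $P_k$ whose upper bounds lie on the other side of the excluded interval. An estimate cannot be within $\gamma$ of both $u(P_k)$ and $u(P^\circ)$. For fixed $n$, the sample laws under $P_k$ converge in total variation to the sample law under $P^\circ$. The two error probabilities therefore sum to at least $1-o(1)$. ∎

## Appendix B. Beyond the theorem

*Obstructions in other diagrams.* Lemma 9 does not use the informed condition. It also tolerates further hyperedges, provided none contains $Y$ together with $W$ or $T$. The required compactness holds on every diagram, because hidden causes of bounded cardinality suffice (Rosset et al., 2018). The three obstructions therefore produce gaps and jumps in that generality.

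*Complete orders.* In the other direction, confounding alone cannot produce a gap.

**Proposition 1.** *If every variable has all earlier variables as parents, then the fiber of every positive table is contractible, whatever the hyperedges.*

*Proof.* Let $q$ be the joint law of all response types, let $V$ be the last variable, and let $q'$ be the margin on the others. Let $\pi$ be the law of $\rho_V$ with independent coordinates distributed as $P(V\mid\mathrm{pa}_V)$. The law $(1-t)q+t\,(q'\otimes\pi)$ reproduces $P$. It is realized by letting $V$ toss a private coin. This retracts the fiber onto a copy of the fiber for the diagram without $V$, and induction finishes the proof. ∎

## Appendix C. Related work

**Programs for discrete bounds.** The closest work is Bellot (2026). It supplies the description (2) of components with two hyperedges, the covering test, and the diagram of Section 4.2. Condition (a) is that paper's cross-edge test for saturation, restricted to active variables. The programs of Zhang et al. (2022) and Duarte et al. (2024) define the sharp bounds on general diagrams. We know of no earlier necessary and sufficient graphical condition for those bounds to describe the whole identified set, or to be continuous.

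**The fork.** The three-variable fork appears in Evans (2016). Lauand et al. (2022) prove that its set of compatible *tables* is connected. Our question concerns the models above one fixed table. Treating a shared variable as selecting among outcomes offered by the other variables follows the literature on incomplete models, such as Tamer (2003).

**Gaps and jumps under other assumptions.** Disconnected identified sets are known in misclassification problems (Molinari, 2008). Finite ambiguity of causal effects is known when the hidden variables have a fixed number of states (Allman et al., 2015). Bounds that jump are studied for a different model of policy effects in arXiv:2612.43979. Here the hidden causes and mechanisms are unrestricted, and the diagram is the only assumption.
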